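\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\SO}{\mathbf{SO}}
\newcommand{\SE}{\mathbf{SE}}
\newcommand{\Sph}{\mathrm{S}}
\newcommand{\td}{\mathrm{d}}
\newcommand{\ddt}{\frac{\td}{\td t}}
\newcommand{\Eb}{\bar{E}}
\newcommand{\RE}{R_{\bar{E}}}
\newcommand{\vE}{v_{\bar{E}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{A Short Stability Proof for an Equivariant Inertial Velocity-Aided Attitude Observer under Persistent Excitation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the inertial Velocity-Aided Attitude (VAA) problem, a vehicle's orientation must be recovered from a gyroscope, an accelerometer and a measurement of its inertial-frame velocity.
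Van Goor, Hamel and Mahony gave an observer for this problem whose error is almost-globally asymptotically and locally exponentially stable, provided that the velocity is bounded and the inertial-frame specific acceleration is uniformly continuous and persistently exciting.
This paper gives a short, self-contained proof of their theorem under the same hypotheses and for all positive gains.
Written as a quaternion that is not normalised, the attitude error obeys an exactly linear equation, even while the velocity error is nonzero.
The stability claims then follow from two inequalities, one for the scalar part and one for the vector part.
The proof also shows that, for each initial velocity error, the initial attitude errors from which the observer fails to converge form a projective plane.
\end{abstract}

%------------------------------------------
\section{Introduction}
%------------------------------------------

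Attitude observers such as the complementary filter of \citet{mahony2008} commonly use the accelerometer as a sensor of the gravity direction.
This approximation breaks down during aggressive manoeuvres, and velocity-aided attitude (VAA) observers avoid it by also measuring velocity.
For velocity measured in the inertial frame, semi-global results were obtained by \citet{hua2010}, \citet{roberts2011} and \citet{grip2012}.
\citet{vangoor2023a} then used an equivariant design to obtain almost-global asymptotic and local exponential stability for all positive gains.
Their theorem assumes that the velocity is bounded and that the inertial-frame specific acceleration is uniformly continuous and persistently exciting.

The original proof has several stages.
A weighted Lyapunov function and Barbalat's lemma are combined with three lemmas on persistent excitation to locate the limit set, and a second-order expansion shows that its undesired part is unstable.
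The almost-global and exponential claims are then referred to \citet[Theorem 4.3]{trumpf2012}.
That result concerns attitude observers with known time-varying reference directions, which here corresponds to zero velocity error.
\citet{vangoor2023b} follow the same stages for position-aided navigation.
Other recent analyses treat the translational error as a vanishing input to the attitude dynamics.
\citet{boughellaba2026} do so through almost-global input-to-state stability.
\citet{bouazza2026} argue directly: they fix the initial translational error, show that at most one initial reduced attitude fails to converge, and apply Fubini's theorem.
Both works study a gravity direction on the sphere, with a constant reference and a single undesired equilibrium.
In the VAA problem the reference varies with time and the undesired limit set is a surface.

In this paper, we prove the theorem of \citet{vangoor2023a} by linear estimates.
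The attitude error is lifted to a linear differential equation in $\R^4$ (Lemma~\ref{lem:linear}).
The scalar part of each solution has a limit, and the vector part decays exponentially.
The observer converges exactly when the limit is nonzero, and the limit is a nonzero linear function of the initial quaternion.
Persistent excitation enters once, through a short compactness argument (Lemma~\ref{lem:pe}).
Beyond quaternion algebra and basic facts about differential equations, only the theorems of Arzel\`a--Ascoli and Fubini are used.
The original statement calls the undesired set a set of equilibria, and Remark~\ref{rem:equilibria} explains how that phrase must be read.
Since the observer is unchanged, no new simulations are reported.

The closest precedent for the method is due to \citet[Theorem 1]{berkane2016}.
They showed that the Rodrigues vector of the complementary filter error obeys a linear equation when the weights are constant and the measurements are exact.
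Our lift is a homogeneous form of this observation, which stays linear when the velocity error is nonzero and stays regular when the attitude error passes through a half-turn.
Two classical facts lie behind it: Davenport's observation that the vector alignment cost is quadratic in the quaternion \citep[see][]{shuster1981}, and the fact that the gradient flow of a Rayleigh quotient is a normalised linear flow \citep{helmke1994}.
Lemma~\ref{lem:pe} is a variant of a standard result in adaptive control \citep{morgan1977}, proved here by the method of limiting equations \citep{artstein1978}.
The final application of Fubini's theorem is the same step as in \citet{bouazza2026}.
These works are cited for credit, and none of their results is assumed.

%------------------------------------------
\section{Preliminaries}
%------------------------------------------

We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, $\Sph^2$ for the unit sphere in $\R^3$, and $u^\times$ for the matrix of the map $b \mapsto u \times b$.
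The rotation group is $\SO(3)$.
Elements of $\SE(3)$ are written as pairs in $\SO(3) \times \R^3$, and ``measure zero'' refers to the product of the Haar and Lebesgue measures.

A signal $f : [0,\infty) \to \R^3$ is \emph{persistently exciting} if there are $\mu, \delta > 0$ such that, for every $b \in \Sph^2$ and $t \geq 0$,
\begin{align}
    |b \times f(\tau)| \geq \mu \quad \text{for some } \tau \in [t, t+\delta).
    \label{eq:pe}
\end{align}

A quaternion $q = s + w \in \R^4$ has scalar part $s = \re q \in \R$ and vector part $w = \im q \in \R^3$.
Vectors are regarded as quaternions with zero scalar part, and multiply by the rule $ub = -u^\top b + u \times b$.
The product is associative and satisfies $|pq| = |p||q|$.
Each $q \neq 0$ defines a rotation $\rho(q)$ by $\rho(q) u := q u q^{-1}$.
The map $\rho$ is smooth and onto $\SO(3)$, and two quaternions give the same rotation exactly when they are real multiples of each other.
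The Euler--Rodrigues formula $\rho(q) = I_3 + 2(s w^\times + w^\times w^\times)/|q|^2$ gives
\begin{align}
    \tr \rho(q) &= \frac{4 s^2}{|q|^2} - 1, &
    |\rho(q) - I_3| &= \sqrt{8}\, \frac{|w|}{|q|}.
    \label{eq:distances}
\end{align}
Along a curve of nonzero quaternions, put $p = q^{-1} \dot{q}$.
For fixed $u \in \R^3$ one has $\ddt (q u q^{-1}) = q (pu - up) q^{-1}$ and $pu - up = 2 (\im p) \times u$, so that
\begin{align}
    \ddt \rho(q) = \rho(q) \left( 2 \im(q^{-1} \dot{q}) \right)^\times.
    \label{eq:kinematics}
\end{align}

%------------------------------------------
\section{Problem Description}
%------------------------------------------

The attitude $R \in \SO(3)$ and inertial-frame velocity $v \in \R^3$ of the vehicle evolve for $t \geq 0$ according to
\begin{align}
    \dot{R} &= R \Omega^\times, & \dot{v} &= R a + g.
    \label{eq:system}
\end{align}
Here $g$ is gravity, and the angular velocity $\Omega$, the specific acceleration $a$ and the velocity $v$ are measured.
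The observer of \citet{vangoor2023a} has estimates $(\hat{R}, \hat{v}) \in \SE(3)$, an auxiliary state $z \in \R^3$ and gains $k, c > 0$.
With its correction terms substituted, it reads
\begin{equation}
\begin{aligned}
    \dot{\hat{R}} &= \hat{R} \Omega^\times + \Omega_\Delta^\times \hat{R}, \qquad
    \Omega_\Delta := c\, (\hat{v} - z) \times (v - z), \\
    \dot{\hat{v}} &= \hat{R} a + g + \Omega_\Delta \times (\hat{v} - z) + k (v - \hat{v}), \\
    \dot{z} &= g + k (v - z).
\end{aligned}
\label{eq:observer}
\end{equation}
Its error $\Eb = (\RE, \vE) \in \SE(3)$ consists of the attitude error and velocity error
\begin{align}
    \RE &:= R \hat{R}^\top, & \vE &:= v - z - \RE (\hat{v} - z).
    \label{eq:error}
\end{align}

Fix a trajectory of \eqref{eq:system} and an arbitrary initial value $z(0)$.
The signal
\[
    x := v - z
\]
is then determined independently of the estimates, and $(\hat{R}(0), \hat{v}(0)) \mapsto \Eb(0)$ is a diffeomorphism of $\SE(3)$.
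Our task is to describe the behaviour of $\Eb(t)$ for every initial error.
The constants below may depend on the gains, the trajectory and $z(0)$, but not on the initial error or the initial time.

%------------------------------------------
\section{Observer Analysis}
%------------------------------------------

\subsection{Linear Error Dynamics}

\begin{lemma}\label{lem:linear}
Solutions of \eqref{eq:observer} exist for all $t \geq 0$ and satisfy
\begin{align}
    \dot{x} &= Ra - kx, & \dot{v}_{\Eb} &= -k \vE.
    \label{eq:translational}
\end{align}
Moreover, $\RE \equiv \rho(q)$, where $q = s + w$ is any solution of the linear equation
\begin{align}
    \dot{q} &= c\, x \times (x \times w) + d, &
    d &:= \frac{c}{2} \big( \vE\, q\, x - |\vE| |x|\, q \big),
    \label{eq:linear}
\end{align}
with $\rho(q(0)) = \RE(0)$.
\end{lemma}

\begin{proof}
Let $\hat{x} := \hat{v} - z$.
From \eqref{eq:system} and \eqref{eq:observer},
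\begin{align*}
    \dot{x} &= Ra - kx, &
    \dot{\hat{x}} &= \hat{R} a + \Omega_\Delta^\times \hat{x} - k \hat{x}, &
    \dot{R}_{\Eb} &= -\RE \Omega_\Delta^\times.
\end{align*}
Thus $y := \RE \hat{x}$ satisfies $\dot{y} = Ra - ky$, and $\vE = x - y$ satisfies \eqref{eq:translational}.
The signals $z$, $y$ and $\hat{v} = z + \RE^\top y$ are bounded on bounded intervals, so there is no finite escape time.
Since $\Omega_\Delta = c\, \hat{x} \times x$, the attitude error solves
\begin{align}
    \dot{R}_{\Eb} = -c \RE \left( (\RE^\top y) \times x \right)^\times.
    \label{eq:attitude}
\end{align}

Now $xqx + |x|^2 q = x (qx - xq) = 2 x (w \times x) = -2\, x \times (x \times w)$, so \eqref{eq:linear} can be written as
\[
    \dot{q} = -\frac{c}{2}\, y\, q\, x - \frac{c}{2} \left( |x|^2 + |\vE| |x| \right) q.
\]
A nonzero solution of this linear equation never vanishes.
The last term is a real multiple of $q$, and therefore
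\[
    2 \im (q^{-1} \dot{q}) = -c \im \big( (q^{-1} y q)\, x \big) = -c\, (\rho(q)^\top y) \times x.
\]
By \eqref{eq:kinematics}, $\rho(q)$ also solves \eqref{eq:attitude}, and uniqueness gives $\rho(q) \equiv \RE$.
\end{proof}

The term $|\vE||x|q$ in \eqref{eq:linear} has no effect on $\rho(q)$.
It is included to make $|q|$ nonincreasing.

\subsection{Observer Stability}

\begin{theorem}[\citealp{vangoor2023a}]\label{thm:main}
Consider the system \eqref{eq:system} and the observer \eqref{eq:observer}, with any gains $k, c > 0$ and any $z(0) \in \R^3$.
Assume that $v$ is bounded and that $Ra$ is uniformly continuous and persistently exciting.
Let
\begin{align*}
    \Eb_s &:= \{ (I_3, 0) \}, &
    \Eb_u &:= \{ (Q, 0) \in \SE(3) \mid \tr Q = -1 \}.
\end{align*}
Then the following hold.
\begin{enumerate}
    \item The signal $z$ is uniformly continuous, and from every initial condition the error $\Eb$ converges to $\Eb_s$ or to the set $\Eb_u$.
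    \item The set $\Eb_u$ is invariant and contains every equilibrium outside $\Eb_s$.
    It is unstable: arbitrarily close to each of its points there are initial errors from which $\Eb$ converges to $\Eb_s$.
    \item The equilibrium $\Eb_s$ is locally exponentially stable, uniformly in the initial time, and attracts all initial errors outside a closed set of measure zero.
    Hence it is almost-globally asymptotically stable.
    At this equilibrium, $\hat{R} = R$ and $\hat{v} = v$.
\end{enumerate}
\end{theorem}

\begin{proof}
Since $\dot{z} = -kz + (g + kv)$ and $v$ is bounded, both $z$ and $\dot{z}$ are bounded.
So $z$ is uniformly continuous, and $|x| \leq M$ for some $M > 0$.
By Lemma~\ref{lem:pe} with $f = Ra$, the transition matrix of $\dot{w} = c\, x \times (x \times w)$ from time $t_0$ to time $t \geq t_0$ has operator norm at most $K e^{-\lambda (t - t_0)}$.
Decreasing $\lambda$ if necessary, assume that $0 < \lambda \leq k/2$.

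Put $\varepsilon(t) := cM |\vE(t)| / k$, which decays as $e^{-kt}$, and let $q = s + w$ be any solution of \eqref{eq:linear}.
The Cauchy--Schwarz inequality gives $\langle q, d \rangle \leq 0$, so $\langle q, \dot{q} \rangle \leq -c |x \times w|^2$ and $|q|$ is nonincreasing.
Consequently, for $t \geq t_0 \geq 0$,
\[
    |d(t)| \leq cM |\vE(t)| |q(t)| \leq k e^{-k (t - t_0)}\, \varepsilon(t_0) |q(t_0)|.
\]
Integrate $\dot{s} = \re d$, and apply variation of constants to $\dot{w} = c\, x \times (x \times w) + \im d$, using $\int_0^\infty k e^{-(k - \lambda) \tau} \td \tau \leq 2$.
This shows that $s(t)$ has a limit $s_\infty$ and that, for all $t \geq t_0 \geq 0$,
\begin{align}
    |s(t) - s(t_0)| &\leq \varepsilon(t_0) |q(t_0)|, \label{eq:scalar} \\
    |w(t)| &\leq K e^{-\lambda (t - t_0)} \big( |w(t_0)| + 2 \varepsilon(t_0) |q(t_0)| \big). \label{eq:vector}
\end{align}
The three items are read off from these inequalities, with $\RE = \rho(q)$ as in Lemma~\ref{lem:linear}.

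\medskip\noindent
\underline{Proof of item 1):}
We know that $\vE \to 0$.
If $s_\infty \neq 0$, then $|w|/|q| \to 0$ by \eqref{eq:vector}, and $\Eb \to \Eb_s$ by \eqref{eq:distances}.
If $s_\infty = 0$, then letting $t \to \infty$ in \eqref{eq:scalar} gives $|s(t_0)| / |q(t_0)| \leq \varepsilon(t_0)$ for every $t_0$.
In this case $\tr \RE \to -1$ by \eqref{eq:distances}, and $\Eb \to \Eb_u$ because $\SO(3)$ is compact.

\medskip\noindent
\underline{Proof of item 2):}
By item 1, every equilibrium lies in the closed set $\Eb_s \cup \Eb_u$.
By \eqref{eq:distances}, the set $\Eb_u$ is given by $\vE = 0$ and $s = 0$.
If $\vE$ is initially zero, then it remains zero and $s$ is constant by \eqref{eq:scalar}.
Hence $\Eb_u$ is invariant.
Each of its points has the form $(\rho(b), 0)$ with $b \in \Sph^2$, and is the limit of $(\rho(\eta + b), 0)$ as $\eta \downarrow 0$.
These initial errors have $s_\infty = \eta \neq 0$, so they lead to $\Eb_s$.

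\medskip\noindent
\underline{Proof of item 3):}
Measure the distance from $\Eb$ to $\Eb_s$ by
\[
    r := \frac{|\RE - I_3|}{\sqrt{8}} + \frac{2cM}{k} |\vE| = \frac{|w|}{|q|} + 2 \varepsilon.
\]
Suppose that $r(t_0) \leq 1/2$, and scale $q$ so that $|q(t_0)| = 1$.
For $t \geq t_0$, inequality \eqref{eq:scalar} gives $|q(t)| \geq |s(t)| \geq 1 - |w(t_0)| - \varepsilon(t_0) \geq 1/2$.
Then \eqref{eq:vector} gives
\[
    r(t) \leq (2K + 1)\, e^{-\lambda (t - t_0)}\, r(t_0),
\]
which is uniform local exponential stability.

Let $N$ be the set of initial errors that do not lead to $\Eb_s$.
Its complement consists of those for which $r(t) < 1/2$ at some time, so $N$ is closed by continuous dependence on initial conditions.
Now fix $\vE(0)$.
This fixes the coefficients of \eqref{eq:linear}, so $q(0) \mapsto s_\infty$ is a linear functional on $\R^4$.
It is not zero: for $t_0$ so large that $\varepsilon(t_0) < 1$, the solution with $q(t_0) = 1$ has $|s_\infty - 1| < 1$ by \eqref{eq:scalar}.
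The unit quaternions in its kernel therefore form a two-dimensional sphere.
By the proof of item 1, the image of this sphere under $\rho$ is exactly the set of $\RE(0)$ with $(\RE(0), \vE(0)) \in N$.
As the smooth image of a surface, this set has measure zero in $\SO(3)$.
Since $\vE(0)$ was arbitrary, $N$ has measure zero by Fubini's theorem.

Finally, if $\Eb = (I_3, 0)$, then \eqref{eq:error} reads $R \hat{R}^\top = I_3$ and $v - \hat{v} = 0$.
\end{proof}

\begin{remark}\label{rem:equilibria}
\citet{vangoor2023a} call $\Eb_u$ the set of unstable equilibria, and explain this phrase by the neighbourhood property proved in item 2.
It cannot mean that every point of $\Eb_u$ is at rest.
On $\Eb_u$, equation \eqref{eq:linear} shows that the rotation axis $b = w/|w|$ satisfies $\dot{b} = c\, (x^\top b) (x - (x^\top b) b)$.
The axis therefore moves whenever it is neither parallel nor orthogonal to $x$.
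\end{remark}

\begin{remark}
The proof determines the exceptional set under the hypotheses of Theorem~\ref{thm:main}.
For each $\vE(0)$, the initial attitude errors that do not lead to $\Eb_s$ are those represented by a hyperplane in $\R^4$, and so they form a projective plane in $\SO(3) \cong \R\mathrm{P}^3$.
When $\vE(0) = 0$, this plane is the set of half-turns.
In particular, with the initialisation $\hat{v}(0) = z(0) = v(0)$, the observer converges from every attitude error of less than $180^\circ$.
\end{remark}

%------------------------------------------
\section{Conclusion}
%------------------------------------------

The attitude error of the observer of \citet{vangoor2023a} is the projection to $\SO(3)$ of a linear system in $\R^4$, in which the velocity error appears as an integrable perturbation of the coefficients.
When $v$ is bounded and $Ra$ is uniformly continuous and persistently exciting, this system satisfies the two estimates \eqref{eq:scalar} and \eqref{eq:vector}.
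They yield the limit set, the instability of its undesired part, local exponential stability and almost-global convergence, with no appeal to an external stability theorem.

%------------------------------------------
\section*{Appendix}
%------------------------------------------
\setcounter{theorem}{0}
\renewcommand{\thetheorem}{A.\arabic{theorem}}

\begin{lemma}\label{lem:pe}
Let $k, c > 0$, let $f : [0, \infty) \to \R^3$ be uniformly continuous and persistently exciting, and let $x$ be a bounded solution of $\dot{x} = f - kx$.
Then there are $K, \lambda > 0$ such that every solution of $\dot{w} = c\, x \times (x \times w)$ satisfies
\[
    |w(t)| \leq K e^{-\lambda (t - t_0)} |w(t_0)| \qquad \text{for all } t \geq t_0 \geq 0.
\]
\end{lemma}

\begin{proof}
Choose $h > 0$ so that $f$ varies by at most $1$ on intervals of length $h$.
Averaging $f = \dot{x} + kx$ over $[t, t+h]$ gives $|f(t)| \leq 1 + (2/h + k) \sup |x|$.
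Thus $f$ and $\dot{x}$ are bounded.

Every solution satisfies
\begin{align}
    \ddt |w|^2 = -2c\, |x \times w|^2 \leq 0.
    \label{eq:energy}
\end{align}
With $\delta$ as in \eqref{eq:pe}, it therefore suffices to find $\theta \in (0,1)$ such that $|w(t + \delta)| \leq \theta |w(t)|$ for all solutions and all $t \geq 0$.
One may then take $K = 1/\theta$ and $\lambda = \delta^{-1} \log (1/\theta)$.

If there is no such $\theta$, then there are times $t_n \geq 0$ and solutions $w_n$ with $|w_n(t_n)| = 1$ and $|w_n(t_n + \delta)| \to 1$.
The functions $\tau \mapsto (f, x, w_n)(t_n + \tau)$ on $[0, \delta]$ are uniformly bounded.
They are equicontinuous because $f$ is uniformly continuous and the other two components have uniformly bounded derivatives.
By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly to a limit $(f_*, x_*, w_*)$.
Passing to the limit in the integral forms of the two differential equations shows that this limit satisfies them too.

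Since $|w_*| \equiv 1$, identity \eqref{eq:energy} gives $x_* \times w_* \equiv 0$.
Hence $\dot{w}_* \equiv 0$, so $w_*$ is a constant $b \in \Sph^2$ with $b \times x_* \equiv 0$.
It follows that
\[
    b \times f_* = \frac{\td}{\td \tau} (b \times x_*) + k\, b \times x_* \equiv 0.
\]
By uniform convergence, $|b \times f| < \mu$ throughout $[t_n, t_n + \delta]$ for some $n$, which contradicts \eqref{eq:pe}.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Artstein(1978)]{artstein1978}
Z.~Artstein.
Uniform asymptotic stability via the limiting equations.
\emph{Journal of Differential Equations}, 27(2):172--189, 1978.

\bibitem[Berkane and Tayebi(2016)]{berkane2016}
S.~Berkane and A.~Tayebi.
On the design of attitude observers on the special orthogonal group $SO(3)$.
arXiv:1606.06208, 2016.

\bibitem[Bouazza et~al.(2026)]{bouazza2026}
T.~Bouazza, S.~Berkane, and T.~Hamel.
A geometric observer for visual-inertial odometry using optical-flow constraints.
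arXiv:2611.20098, 2026.

\bibitem[Boughellaba et~al.(2026)]{boughellaba2026}
M.~Boughellaba, A.~Tayebi, J.~R. Forbes, and S.~Berkane.
Nonlinear observer design for visual-inertial odometry.
arXiv:2601.07156, 2026.

\bibitem[Grip et~al.(2012)]{grip2012}
H.~F. Grip, T.~I. Fossen, T.~A. Johansen, and A.~Saberi.
A nonlinear observer for integration of GNSS and IMU measurements with gyro bias estimation.
In \emph{American Control Conference}, 2012.

\bibitem[Helmke and Moore(1994)]{helmke1994}
U.~Helmke and J.~B. Moore.
\emph{Optimization and Dynamical Systems}.
Springer, 1994.

\bibitem[Hua(2010)]{hua2010}
M.-D. Hua.
Attitude estimation for accelerated vehicles using GPS/INS measurements.
\emph{Control Engineering Practice}, 18(7):723--732, 2010.

\bibitem[Mahony et~al.(2008)]{mahony2008}
R.~Mahony, T.~Hamel, and J.-M. Pflimlin.
Nonlinear complementary filters on the special orthogonal group.
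\emph{IEEE Transactions on Automatic Control}, 53(5):1203--1218, 2008.

\bibitem[Morgan and Narendra(1977)]{morgan1977}
A.~P. Morgan and K.~S. Narendra.
On the uniform asymptotic stability of certain linear nonautonomous differential equations.
\emph{SIAM Journal on Control and Optimization}, 15(1):5--24, 1977.

\bibitem[Roberts and Tayebi(2011)]{roberts2011}
A.~Roberts and A.~Tayebi.
On the attitude estimation of accelerating rigid-bodies using GPS and IMU measurements.
In \emph{IEEE Conference on Decision and Control and European Control Conference}, 2011.

\bibitem[Shuster and Oh(1981)]{shuster1981}
M.~D. Shuster and S.~D. Oh.
Three-axis attitude determination from vector observations.
\emph{Journal of Guidance and Control}, 4(1):70--77, 1981.

\bibitem[Trumpf et~al.(2012)]{trumpf2012}
J.~Trumpf, R.~Mahony, T.~Hamel, and C.~Lageman.
Analysis of non-linear attitude observers for time-varying reference measurements.
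\emph{IEEE Transactions on Automatic Control}, 57(11):2789--2800, 2012.

\bibitem[van Goor et~al.(2023a)]{vangoor2023a}
P.~van Goor, T.~Hamel, and R.~Mahony.
Constructive equivariant observer design for inertial velocity-aided attitude.
\emph{IFAC-PapersOnLine}, 56(1):349--354, 2023.
arXiv:2209.03564.

\bibitem[van Goor et~al.(2023b)]{vangoor2023b}
P.~van Goor, T.~Hamel, and R.~Mahony.
Constructive equivariant observer design for inertial navigation.
arXiv:2308.11124, 2023.

\end{thebibliography}

\end{document}
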